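# How Many Control Points Does a Density Path Need? A Sharp $d/K$ Law for Affine Spline Models with Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric Density Path Optimization (PDPO) computes least-action paths of densities by moving the parameters of a pushforward map along a cubic spline with $K$ control points. Its third-order error bound excludes entropy and Fisher information, and it does not track the dimension $d$. We determine the worst-case action error for Schrödinger bridges between Gaussian mixtures with centres of norm at most $\sqrt d$ and variances of constant order. For pushforward maps that are affine in their parameters, and not required to be invertible, the error is $\Theta(d/K)$ for all $K$ up to a constant multiple of $d$. The upper bound needs no path regularity and extends to actions with entropy and Wasserstein-Lipschitz potentials. The lower bound holds for every $K$-dimensional space of time profiles, even one chosen for the instance, so free knots, higher degrees and learned bases do not help. It also holds for uniform Hermite splines with nonlinear maps that satisfy the derivative bounds of PDPO at scale $\sqrt d$.

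## 1 Introduction

Many tasks in generative modelling and stochastic control ask for a cheapest evolution between two densities $\rho_0,\rho_1$ on $\mathbb R^d$. When the particles are subject to noise, the task can be written as a deterministic problem with a Fisher information term [4]:

$$
\inf_{\nu,v}\int_0^1\Big(\int |v|^2\nu_t\,dx+I(\nu_t)+F(\nu_t)\Big)dt,
\qquad \partial_t\nu+\nabla\cdot(\nu v)=0,\quad \nu_0=\rho_0,\quad \nu_1=\rho_1. \tag{1}
$$

Here $I(\nu)=\int|\nabla\log\nu|^2\nu$. Any positive noise level reduces to this normalization by rescaling space. For $F=0$, problem (1) is the Schrödinger bridge.

Several solvers describe the time dependence of such paths by splines [1, 2, 3]. PDPO, due to Gutierrez Hernandez, Chen and Zhou [1], takes $\nu_t=(T_{\theta(t)})_\#\lambda$, where $\theta$ is a cubic Hermite spline of mesh $h=1/(K+1)$. Theorem 2 of [1] bounds the interpolation error of the action by $O(h^3)$ for $C^4$ parameter curves. It assumes derivative bounds on $T$ and a potential that is Lipschitz in the Wasserstein distance. Entropy and Fisher information violate the last assumption, although both appear in the experiments of [1], where three to five control points work well. We ask what can be guaranteed for these actions uniformly in the dimension.

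Earlier work supplies tools on both sides. Ambrosio, Baradat and Brenier [8] and Monsaingeon, Tamanini and Vorotnikov [9] regularize paths by resolvents or gradient flows to prove $\Gamma$-convergence of actions like (1). We borrow this idea, and the endpoint patching of [8]. Their regularized paths need not lie in a spline space. Gatmiry, Chen and Salim [10] approximate probability-flow velocities by low-degree polynomials on time windows of length about $R^{-2}$, for smoothed data of radius $R$. At $R=\sqrt d$ this uses about $d$ windows.

Mixtures with exponentially many components lose their identity abruptly under noise [11]. Xun and Price [12] use this to prove an $\widetilde\Omega(\sqrt d)$ query lower bound for diffusion sampling. The preprints [13, 14] push such bounds further using several codebooks with staggered thresholds. Our example belongs to the same family. Those arguments hide information from an algorithm. In our setting the instance is fully known, and the competitor may change both the coupling and all intermediate densities.

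**Contributions.** (1) We show that projecting a random path onto splines and adding one frozen Gaussian vector never increases kinetic energy plus Fisher information. For Gaussian-smoothed endpoints this gives a first-order error bound without path regularity (Theorem 1). (2) For $N\le cd$, we construct Gaussian mixtures on which every model with $N$ time profiles has error at least $cd/N$ (Theorem 2). (3) We prove a corresponding bound for models with bounded acceleration (Theorem 3).

## 2 Background

Throughout, $c$ and $C$ denote positive absolute constants, and $Z$ is a standard Gaussian vector. All probability measures on $\mathbb R^d$ have finite second moments.

### 2.1 The action of a random path

Let $X$ be a random element of $H^1([0,1];\mathbb R^d)$, and let $\nu_t$ be the law of $X_t$. Set

$$
\mathcal A_0(X)=\int_0^1\big(\mathbb E|\dot X_t|^2+I(\nu_t)\big)dt,\qquad
\mathcal A(X)=\mathcal A_0(X)+\int_0^1F(\nu_t)\,dt .
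$$

We call $X$ *admissible* if $\nu_0=\rho_0$ and $\nu_1=\rho_1$. The $W_2$-speed of the marginals satisfies $|\nu_t'|^2\le\mathbb E|\dot X_t|^2$. Every density path with square-integrable speed is realized by some $X$ with equality [5, Theorems 8.2.1 and 8.3.1]. Hence (1) is the infimum of $\mathcal A$ over admissible paths. For $F=0$ we denote this infimum by $\mathcal A^*$ and define the *error*

$$\mathcal E(X)=\mathcal A_0(X)-\mathcal A^* .$$

### 2.2 Heat flow estimates

Write $H(\nu)=\int\nu\log\nu$ and $S_h\nu=\nu*\mathcal N(0,2h\,\mathrm{Id})$. The semigroup $S_h$ is the Wasserstein gradient flow of $H$ and contracts $W_2$. Along it, $I$ is nonincreasing and equals both the squared speed and $-dH/dh$. Also $I(S_h\nu)\le d/(2h)$.

We use the regularization estimates

$$
I(S_h\nu)\le I(\rho)+\frac{W_2^2(\nu,\rho)}{h^2},\qquad
H(S_h\nu)\le H(\rho)+\frac{W_2^2(\nu,\rho)}{2h}, \tag{2}
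$$

valid for all $\nu,\rho$ and $h>0$. They originate with Brezis [7]; see [5, Chapter 11] and [6, Theorem 3.5]. Finally, $\sqrt I$ is a strong upper gradient of $H$ [5], which gives

$$|H(\nu_t)-H(\nu_{t'})|\le\tfrac12\mathcal A_0(X)\qquad (t,t'\in[0,1]). \tag{3}$$

### 2.3 Parametric pushforwards and time rank

As in [1, Definition 1], a parametric map is a family of measurable maps $T_\theta:\mathbb R^d\to\mathbb R^d$, $\theta\in\mathbb R^D$. A parameter curve gives the random path $X_t=T_{\theta(t)}(z)$, where $z$ has the reference density $\lambda$. A *Hermite spline with $K$ control points* is a $C^1$ piecewise cubic curve with knots $jh$, where $h=1/(K+1)$.

**Definition 1.** A random path has **time rank** at most $N$ if there is a deterministic linear space $V\subset H^1(0,1)$ of dimension at most $N$ that almost surely contains all its coordinates.

Three examples are relevant.

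- If $T$ is affine in $\theta$ and $\theta$ is a Hermite spline, the time rank is at most $2K+4$.
- If $T$ is a polynomial of degree $p$ in $\theta$, and $\theta$ is continuous and piecewise polynomial of degree $\ell$ on $K+1$ arbitrary intervals, it is at most $p\ell(K+1)+1$.
- If $T$ is affine in $\theta\in\mathbb R^D$, it is at most $D+1$ for every $H^1$ parameter curve.

## 3 Sharp Error Bounds for Spline Density Paths

### 3.1 An upper bound without path regularity

**Theorem 1.** *Let $F=G+\kappa H$, where $\kappa\ge0$ and $G$ is $L$-Lipschitz for $W_2$. Let $h=1/(K+1)$ satisfy $\kappa h\le2$, and let $X$ be admissible with $\mathcal A_0(X)<\infty$. In each case below there is a path $Y_t=T_{\theta(t)}(z)$ with the stated properties, where $\theta$ is a Hermite spline with $K$ control points and $T$ is measurable in $z$ and linear in $\theta$.*

*(a) The path $Y$ joins $S_h\rho_0$ to $S_h\rho_1$, and*
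$$\mathcal A(Y)\le\mathcal A(X)+Lh\sqrt{\mathcal A_0(X)}+L^2h^2 .$$

*(b) If $\rho_i=S_a\mu_i$ for $i=0,1$ and $h\le\min(1/4,a/2)$, the path $Y$ is admissible, and*
$$\mathcal A(Y)\le\mathcal A(X)+Ch\big[(1+\kappa)(\mathcal A_0(X)+d/a)+L^2\big].$$

The proof is in Appendix A. Projection onto splines saves kinetic energy, but it may make the Fisher information infinite. After smoothing by $S_h$, estimate (2) bounds the increase in Fisher information by $\pi^{-2}$ times the energy saved.

### 3.2 Lower bounds

From now on $F=0$. Fix $\tau_*=2^{-22}$. Let $\mathcal G_d$ be the class of pairs $\rho_i=\mu_i*\mathcal N(0,\tau_i\mathrm{Id})$, $i=0,1$, where $\tau_i\in[\tau_*,3]$ and $\mu_i$ is supported in $\{|y|\le\sqrt d\}$. These densities are positive and analytic.

**Theorem 2.** *For all integers $d,N$ with $1\le N\le cd$, there is a pair in $\mathcal G_d$ for which every admissible path of time rank at most $N$ satisfies*
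$$\mathcal E(X)\ge c\,\frac dN .$$

Any lower bound must restrict $T$. If $T_\theta$ is the exact optimal flow at time $\theta$, then $\theta(t)=t$ has zero error. The next theorem replaces the rank restriction by a derivative bound.

**Theorem 3.** *For every $d$ there is a pair in $\mathcal G_d$ with the following property. If $1\le\Lambda\le cd$, $X$ is admissible, and $t\mapsto\dot X_t$ is almost surely $\Lambda\sqrt d$-Lipschitz, then $\mathcal E(X)\ge cd/\Lambda$.*

To compare with [1, Appendix C], suppose that $\|\partial_\theta T\|\le M_1$, that $\partial_\theta T$ is $M_2$-Lipschitz in $\theta$, and that the Hermite spline satisfies $|\dot\theta|\le M_3$. Markov's inequality for quadratic polynomials gives $|\ddot\theta|\le8M_3/h$. So $\dot X$ has Lipschitz constant at most $M_2M_3^2+8M_1M_3/h$. If $M_1M_3+M_2M_3^2\le B\sqrt d$ with $B\ge1$, we obtain

$$\mathcal E(X)\ge \frac{cd}{B(K+1)}\qquad\text{whenever } B(K+1)\le cd,$$

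whatever the number of parameters.

### 3.3 The worst-case error

Let $e_K(\rho_0,\rho_1)$ be the infimum of $\mathcal E$ over admissible paths $T_{\theta(t)}(z)$, where $T$ is measurable in $z$ and affine in $\theta$, and $\theta$ is a Hermite spline with $K$ control points.

**Corollary 1.** *For $1\le K\le cd$,*
$$c\,\frac dK\le\sup_{\mathcal G_d}e_K\le C\,\frac dK .$$
*The upper bound holds for all $K\ge1$.*

This is consistent with the theorem of [1], whose hypotheses differ and whose constant depends on the path. It shows, however, that any bound $e_K\le C_dh^3$ on $\mathcal G_d$ must have $C_d\ge cd^3$ for large $d$.

## 4 A Hard Family of Gaussian Mixtures

Let $n$ be large. By Hoeffding's inequality, at most a fraction $e^{-n/8}$ of sign vectors have inner product above $n/2$ with a given one. The greedy Gilbert–Varshamov construction therefore gives a code $\mathcal C\subset\{\pm1\}^n$ with $|\mathcal C|\ge e^{n/8}$ and pairwise inner products at most $n/2$. Define

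$$
\mathcal Y=\big\{(a_j\,\omega,\ \sqrt n\,e_j):\ \omega\in\mathcal C,\ 1\le j\le n\big\}\subset\mathbb R^{2n},\qquad a_j^2=\frac{e^{j/n}}{32}, \tag{4}
$$

where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Put

$$\rho_t=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}\mathcal N(y,\tau\,\mathrm{Id}),\qquad \tau=\tau(t)=\tau_*+2t. \tag{5}$$

This heat flow is the optimal path from $\rho_0$ to $\rho_1$. A typical sample determines its centre at time $0$, but not at time $1$. The amplitudes $a_j$ spread out the time at which this information is lost.

Suppose an admissible path has error below a small constant. The lower bound proceeds in four steps.

**Step 1: Each particle turns sharply.** When a typical particle starts to lose its centre, its velocity changes by order $\sqrt n$ within a time of order $1/n$ (Lemma 6).

**Step 2: Turning times cannot be synchronized.** Concentrating them in a small set of time windows would cost action. They must occupy order $n$ windows of length of order $1/n$ (Lemmas 4 and 5).

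**Step 3: Each turn is localized.** The smoothing argument behind Theorem 1 bounds the total velocity oscillation over all windows. The turn accounts for a constant fraction of that total (Lemma 3).

**Step 4: Counting.** A space of dimension $N$ can localize oscillation in only $O(N)$ windows. Hence $N\ge cn$.

Taking $n$ proportional to $N$ and about $d/(2n)$ independent copies gives Theorem 2. The full proofs are in Appendices B–E.

## 5 Limitations

The map in Theorem 1 depends on the instance and need not be invertible or continuous. It is a parametric map in the sense of [1], but not a Neural ODE. We do not know whether invertible affine models attain the rate $d/K$. The lower bounds hold with or without invertibility.

Our mixtures have exponentially many components, and we have not optimized constants. The results concern the best achievable action with exact boundary densities, apart from Theorem 1(a). They do not address training or quadrature.

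## 6 Conclusions

For affine models on $\mathcal G_d$, an error of $\varepsilon$ per coordinate needs only $O(1/\varepsilon)$ control points, in every dimension. This supports the use of short splines in high dimension. A bounded total error needs order $d$ control points in the worst case. Below that number, no choice of time basis improves on first order.

## Appendix A. Projection and smoothing

Let $\mathcal S$ be one of two spaces: the continuous piecewise affine functions on a partition of mesh at most $h$, or the natural cubic splines on the uniform mesh $h$. Natural cubic splines are in particular Hermite splines. For $f\in H^1(0,1)$, let $\Pi f$ minimize $\|f'-g'\|$ among $g\in\mathcal S$ with the same end values as $f$. Norms are in $L^2(0,1)$.

**Lemma 1.** *Let $Y=\Pi X+\sqrt{2h}\,Z$, with $\Pi$ applied to each coordinate and $Z$ independent of $X$. Put $\delta=\mathbb E\|(X-\Pi X)'\|^2$ and $\epsilon^2=\mathbb E\|X-\Pi X\|^2$. If $\mathcal A_0(X)<\infty$, then*
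$$\epsilon^2\le h^2\delta/\pi^2,\qquad \mathcal A_0(Y)\le\mathcal A_0(X)-(1-\pi^{-2})\,\delta .$$

*Proof.* Put $e=f-\Pi f$. By minimality, $e'$ is orthogonal to $g'$ for every $g\in\mathcal S$ vanishing at both ends. It is also orthogonal to constants, because $e(0)=e(1)=0$. Since $\mathcal S$ contains the affine functions, $e'\perp g'$ for all $g\in\mathcal S$. Thus $\|f'\|^2=\|(\Pi f)'\|^2+\|e'\|^2$.

We claim that $\|e\|\le(h/\pi)\|e'\|$. In the piecewise affine case $\Pi f$ is the interpolant, and the claim is Wirtinger's inequality on each cell.

In the cubic case we use Aubin–Nitsche duality. Solve $-\varphi''=e$ with zero end values, and let $\zeta$ be $\varphi$ minus its natural spline interpolant. Then $\zeta$ vanishes at all knots, and $\|\zeta''\|\le\|\varphi''\|$ by the orthogonality property of natural splines [15]. Hence
$$\|\zeta'\|^2=-\langle\zeta,\zeta''\rangle\le(h/\pi)\|\zeta'\|\|e\|.$$
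It follows that $\|e\|^2=\langle e',\varphi'\rangle=\langle e',\zeta'\rangle\le(h/\pi)\|e'\|\|e\|$, which proves the claim.

The kinetic energy of $Y$ is that of $X$ minus $\delta$. The law of $Y_t$ is $S_h$ applied to the law of $(\Pi X)_t$. By (2), its integrated Fisher information exceeds that of $X$ by at most $\epsilon^2/h^2\le\delta/\pi^2$. ∎

**Proof of Theorem 1.** (a) Take $Y$ from Lemma 1 with natural cubic splines. By (2), the entropy term increases by at most $\kappa\epsilon^2/(2h)\le\delta/\pi^2$.

By contraction and the bound $W_2(S_h\nu_t,\nu_t)\le h\sqrt{I(\nu_t)}$, the term with $G$ increases by at most $L\epsilon+Lh\sqrt{\mathcal A_0(X)}$. Moreover $L\epsilon\le L^2h^2+\delta/\pi^2$. Since $3/\pi^2<1$, the stated bound follows.

To realize $Y$ parametrically, write $Y_t=\sum_{j=0}^{K+1}B_j(t)Y_{jh}$ in the cardinal basis of natural splines. Because $\lambda$ has no atoms, some Borel map $(\xi_0,\dots,\xi_{K+1})$ pushes it to the joint law of the $Y_{jh}$. Take $T_\theta(z)=\sum_j\theta_j\xi_j(z)$ and $\theta(t)=(B_j(t))_j$.

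(b) Build a density path in three pieces. On $[0,h]$, follow the heat flow from $S_{a-h}\mu_0$ to $\rho_0$. On $[h,1-h]$, follow the marginals of $X$ with time rescaled linearly. On $[1-h,1]$, follow the reversed heat flow from $\rho_1$ to $S_{a-h}\mu_1$. Let $\hat X$ realize this path with minimal kinetic energy.

On the end pieces, the squared speed and the Fisher information are both at most $d/a$. Therefore
$$\mathcal A_0(\hat X)\le(1+4h)\mathcal A_0(X)+4hd/a .$$
By (3), the values of $F$ along this path differ by at most $L\mathcal A_0(\hat X)^{1/2}+\kappa\mathcal A_0(\hat X)/2$. So the time average of $F$ along $\hat X$ exceeds that along $X$ by at most $2h$ times this quantity. Now apply (a) to $\hat X$. Smoothing by $S_h$ gives exactly the endpoints $\rho_0$ and $\rho_1$, and the three estimates add up to the stated bound. ∎

## Appendix B. Near-optimal paths between heat flow marginals

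Here $\mathcal Y\subset\mathbb R^d$ is any finite set, and $\rho_t$ is given by (5) for $t\ge0$. Define the posterior weights and associated quantities

$$
p_y(t,x)=\frac{e^{-|x-y|^2/2\tau}}{\sum_{y'}e^{-|x-y'|^2/2\tau}},\qquad m=\sum_yp_y\,y,\qquad b=\nabla\log\rho_t=\frac{m-x}{\tau},
$$
$$
q=\sum_yp_y^2,\qquad Q(t)=\int q\,\rho_t,\qquad \Gamma=\sum_y|\nabla p_y|^2=\tau^{-2}\sum_yp_y^2\,|y-m|^2 .
$$

Let $X$ be admissible with finite action. Write $s=\nabla\log\nu_t$ and $w=\dot X+b$. Inside expectations and along paths, functions are evaluated at $(t,X_t)$.

Let $g$ be $C^1$ in time and $C^2$ in space, with $\nabla g$ of at most linear growth and $\partial_tg,\Delta g$ of at most quadratic growth. The chain rule and the identity $\mathbb E\Delta g=-\mathbb E[s\cdot\nabla g]$ give

$$
\mathbb Eg(1,X_1)-\mathbb Eg(0,X_0)=\int_0^1\mathbb E\big[(\partial_t-\Delta)g+(\dot X-s)\cdot\nabla g\big]dt. \tag{6}
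$$

All terms are integrable because $\mathbb E\sup_t|X_t|^2<\infty$.

**Lemma 2.** *We have $\mathcal A^*=2\int_0^1I(\rho_t)\,dt\le2d/\tau_*$, and*
$$\mathcal E(X)=\int_0^1\mathbb E\big[|w|^2+|s-b|^2\big]dt .$$

*Proof.* This is the usual completion of squares. Take $g=\log\rho$ in (6), for which $(\partial_t-\Delta)g=|b|^2$. It shows that the displayed integral equals $\mathcal A_0(X)-2(H(\rho_0)-H(\rho_1))$. The integral vanishes for the flow $\dot X=-b$, whose marginals are $\rho_t$. Hence $\mathcal A^*=2(H(\rho_0)-H(\rho_1))=2\int_0^1I(\rho_t)dt$. Finally, $I(\rho_t)\le d/\tau_*$. ∎

For an interval $J$, define $\operatorname{osc}_J(f)=\int_J|f'-\overline{f'}|^2$, where $\overline{f'}$ is the mean of $f'$ on $J$.

**Lemma 3.** *For every partition of $[0,1]$ into intervals $J$ of length at most $h$,*
$$\sum_J\mathbb E\operatorname{osc}_J(X)\le2\mathcal E(X)+4dh/\tau_* .$$

*Proof.* The sum is the quantity $\delta$ in the piecewise affine case of Lemma 1. The path $Y$ of that lemma joins $\rho_h$ to $\rho_{1+h}$. By (3),
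$$\mathcal A_0(X)-\delta/2\ge\mathcal A_0(Y)\ge2\int_h^{1+h}I(\rho_t)\,dt\ge\mathcal A^*-2dh/\tau_* .\qquad∎$$

The next proof is a test-function version of Khasminskii's exponential moment bound combined with the entropy inequality.

**Lemma 4.** *The function $Q$ is nonincreasing. For every open $A\subset(0,1)$,*
$$\mathbb E\int_A\Gamma(t,X_t)\,dt\le\mathcal E(X)+\int_A|Q'(t)|\,dt .$$

*Proof.* Put $\mathcal L=\partial_t-\Delta-2b\cdot\nabla$, so that $(\partial_t-\Delta)(\rho f)=\rho\,\mathcal Lf$. Each $\rho p_y$ solves the heat equation. Hence $\mathcal Lp_y=0$, $\mathcal L(1-q)=2\Gamma$, and $Q'=-2\int\Gamma\rho_t$.

Take $\chi\in C_c^\infty(A)$ with $0\le\chi\le1$, and define $\psi$ by
$$\rho_t\psi_t=\int_0^t\chi(u)\,S_{t-u}(\Gamma_u\rho_u)\,du .$$
Then $\psi_0=0$ and $\mathcal L\psi=\chi\Gamma$. Comparison with Duhamel's formula for $\rho(1-q)$ gives $0\le\psi\le(1-q)/2\le1/2$.

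To check growth, set $\gamma=\tau(u)/\tau(t)$. Gaussian conditioning gives
$$\psi(t,x)=\int_0^t\chi(u)\sum_yp_y(t,x)\,\mathbb E\,\Gamma\Big(u,\ y+\gamma(x-y)+\sqrt{\tau(u)(1-\gamma)}\,Z\Big)du .$$
The spatial derivatives of $p_y$ and $\Gamma$ are bounded, so those of $\psi$ are too. By the equation, $\partial_t\psi$ grows at most linearly.

We may therefore use $g=\log(1+\psi)$ in (6). Since $\mathcal Lg=\chi\Gamma/(1+\psi)+|\nabla g|^2$,

$$
\begin{aligned}
\mathbb Eg(1,X_1)&=\int_0^1\mathbb E\Big[\frac{\chi\Gamma}{1+\psi}+|\nabla g|^2+(w+b-s)\cdot\nabla g\Big]dt\\
&\ge\int_0^1\mathbb E\Big[\tfrac23\chi\Gamma-\tfrac14|w+b-s|^2\Big]dt
\ \ge\ \tfrac23\,\mathbb E\int_0^1\chi\Gamma\,dt-\tfrac12\mathcal E(X).
\end{aligned}
$$

The last step uses Lemma 2. Since $X_1\sim\rho_1$, the left side is at most $\int\psi_1\rho_1=\frac12\int\chi|Q'|$. Let $\chi$ increase to $1_A$. ∎

## Appendix C. Properties of the code mixture

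Now let $\mathcal Y$ be the set (4), and put $r=\sqrt n/128$. We have $1/32\le a_j^2\le1/8$, $|y|^2\le9n/8$ and $|\mathcal Y|\le4^n$.

Distinct centres satisfy $\langle y-y',y\rangle\ge n/64$. Indeed, this quantity is at least $a_j^2n/2$ if they share the index $j$, and at least $7n/8$ otherwise. Consequently

$$|y-y'|\ge r,\qquad r\,(1-p_y)\le|m-y|\le4\sqrt n\,(1-p_y). \tag{7}$$

**Lemma 5.** *For all sufficiently large $n$:*

*(i) If $|x-y|\le r/4$ and $\tau\le2\tau_*$, then $p_y(t,x)\ge1-e^{-n}$.*

*(ii) $\int\max_yp_y(1,x)\,\rho_1(x)\,dx\le e^{-n/32}$.*

*(iii) $\int_J|Q'|\le C(|J|+1/n)$ for every interval $J\subset[0,1]$.*

*Proof.* (i) For $y'\ne y$ we have $|x-y'|^2-|x-y|^2\ge r^2/2$. Thus $1-p_y\le4^ne^{-r^2/(8\tau_*)}=4^ne^{-32n}$.

(ii) Let $\phi$ be the density of $\mathcal N(0,\tau\,\mathrm{Id})$ on $\mathbb R^n$, with $\tau=\tau(1)\ge2$. Bound the maximum over $j$ by a sum, and integrate out the last $n$ coordinates. The integral is then at most the average over $j$ of

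$$
\frac1{|\mathcal C|}\int\max_{\omega}\phi(x-a_j\omega)\,dx
\le\frac1{|\mathcal C|}\Big(\sum_\omega\int\frac{\phi(x-a_j\omega)^2}{\phi(x)}dx\Big)^{1/2}
=\Big(\frac{e^{a_j^2n/\tau}}{|\mathcal C|}\Big)^{1/2}\le e^{-n/32}.
$$

The first inequality is Cauchy–Schwarz.

(iii) The number $Q(t)$ is the expected posterior weight of the centre that generated a sample of $\rho_t$. Let $f(u)\in[0,1]$ be the same quantity for the observation $\sqrt{e^u/32}\,\omega+Z$, with $\omega$ uniform in $\mathcal C$. By scaling and the identity $Q'=-2\int\Gamma\rho_t$, which holds at every positive variance, $f$ is nondecreasing.

The posterior weight of a centre is the weight of its index $j$ times the conditional weight of its codeword. Hence
$$0\le\frac1n\sum_{j=1}^nf\Big(\frac jn-\log\tau(t)\Big)-Q(t)\le\mathbb P(j'\ne j),$$
where, on the right, $j$ is the true index and $j'$ is drawn from its posterior.

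Estimate $j$ by the largest of the last $n$ coordinates. Since $\tau\le3$, this fails with probability at most $ne^{-n/12}$. The indices $j$ and $j'$ have the same law given the sample. So $\mathbb P(j'\ne j)\le2ne^{-n/12}\le1/n$.

For $J=[t,t']$, put $\ell=\log(\tau(t')/\tau(t))\le2|J|/\tau_*$. Intervals of length $\ell$ spaced by $1/n$ cover each point at most $n\ell+1$ times. The increments of $f$ over them therefore sum to at most $n\ell+1$. Thus $Q(t)-Q(t')\le\ell+2/n$. ∎

## Appendix D. The turning time of a particle

**Lemma 6.** *There are absolute constants $\eta,c_0\in(0,1/4)$ and $L_0\ge2/\eta^2$ with the following property. Let $n$ be sufficiently large, and let $X$ be admissible for (4)–(5) with $\mathcal E(X)\le n$. On an event $\Omega$ of probability at least $0.9$, there is a time $t_\star\in[c_0,1-c_0]$ such that:*

*(a) If $L_0/n\le h\le\eta^2$, and $J\subset[0,1]$ is an interval of length $2h$ containing $[t_\star-h/2,\,t_\star+h/2]$, then*
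$$\operatorname{osc}_J(X)+\int_J|w|^2dt\ge\eta^2nh .$$

*(b) If $\int_0^1|w|^2dt\le1$, then $\int_{t_\star-1/n}^{t_\star}\Gamma(t,X_t)\,dt\ge c$.*

*Proof.* Until $\eta$ is fixed, the constants $c,C$ do not depend on it.

**The event and the time.** Let $y$ be the centre nearest to $X_0$, and put $p(t)=p_y(t,X_t)$. Let $\Omega$ be the event
$$|X_0-y|\le r/8,\qquad p(1)\le e^{-n/64},\qquad\int_0^1|\dot X|^2dt\le C_0n .$$
The first condition has probability tending to one, because $r/8=2\sqrt{\tau_*n}$ and the dimension is $2n$. So does the second, by Lemma 5(ii). The third has probability at least $0.95$ for a suitable $C_0$, because $\mathcal A_0(X)\le Cn$.

Fix a path in $\Omega$. Along it, $|X_t|$ and $|b|$ are at most $C\sqrt n$. The formula for $p_y$ gives $|\partial_t\log p_y|\le Cn$ and $|\nabla\log p_y|\le C\sqrt n$ along the path. Hence

$$\Big|\frac d{dt}\log p\Big|\le Cn+C\sqrt n\,\min(|\dot X|,|w|). \tag{8}$$

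Let $t_\star$ be the first time at which $p=1-\eta$. For $t\le c$ we have $|X_t-y|\le r/4$ and $\tau\le2\tau_*$. Lemma 5(i) then gives $p(t)>1-\eta$ for large $n$. So $t_\star$ exists and $t_\star\ge c$. Integrating (8) over $[t_\star,1]$ gives $n/64-1\le Cn\sqrt{1-t_\star}$. This provides $c_0$.

**Proof of (a).** Suppose the inequality fails, and define
$$v=\dot X-\frac{X-y}{\tau}=w+\frac{y-m}{\tau}.$$
On $J$, the function $(X-y)/\tau$ varies by at most $C\sqrt{nh}\le C\eta\sqrt n$. Since $\operatorname{osc}_J(X)\le\eta^2nh$, the function $v$ is within $C\eta\sqrt{nh}$ of a constant vector in $L^2(J)$.

On $[t_\star-h/2,t_\star]$ we have $|y-m|\le4\eta\sqrt n$ by (7). So $v$ has $L^2$ norm at most $C\eta\sqrt{nh}$ there. The constant vector therefore has length at most $C\eta\sqrt n$, and

$$\int_J|v|^2dt\le C\eta^2nh. \tag{9}$$

Since $y-m=\tau(v-w)$, estimates (7) and (9) give $\int_J(1-p)^2dt\le C\eta^2h$. For small $\eta$, there is thus a time $t_1\in[t_\star+h/4,\,t_\star+h/2]$ with $p(t_1)\ge1/2$.

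We now show that (9) also forces $p(t_1)<1/2$. Put $\beta=\sqrt\tau$ and $\zeta=(X-y)/\beta$. Then $\dot\beta=1/\beta$ and $\dot\zeta=v/\beta$. Consider

$$
\Phi=\beta\log\frac{1-p}{p}=\beta\log\sum_{y'\ne y}e^{g_{y'}/\beta},\qquad
g_{y'}=\langle\zeta,y'-y\rangle-\frac{|y'-y|^2}{2\beta}.
$$

For fixed $g$, the derivative of this expression in $\beta$ is the Shannon entropy of the weights proportional to $e^{g_{y'}/\beta}$, so it is nonnegative. Its partial derivatives in the $g_{y'}$ are these weights, which sum to one. By (7) and $\beta\le2$,

$$
\dot g_{y'}=\frac{\langle v,y'-y\rangle}{\beta}+\frac{|y'-y|^2}{2\beta^3}
\ge\frac{|y'-y|^2}{4\beta^3}-\beta|v|^2\ge cn-2|v|^2 .
$$

Hence $\dot\Phi\ge cn-2|v|^2$. Integrating from $t_\star$ to $t_1$ and using (9),
$$\Phi(t_1)\ge-2\log(1/\eta)+(c/4-C\eta^2)\,nh .$$
Fix $\eta$ small enough for the previous step and so that $C\eta^2\le c/8$. Then fix $L_0$ so large that the right side is positive whenever $nh\ge L_0$. This gives $p(t_1)<1/2$, a contradiction.

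**Proof of (b).** Let $\ell\le1/n$ be maximal such that $p\le1-\eta/2$ on $[t_\star-\ell,t_\star]$. On this interval $p\ge1-\eta$ as well. So (7) gives $\Gamma\ge p^2|y-m|^2/\tau^2\ge cn$.

Either $\ell=1/n$, or $p$ changes by $\eta/2$ across the interval. In the second case (8) gives $\eta/2\le Cn\ell+C\sqrt{n\ell}$. In both cases $n\ell\ge c$, which proves (b). ∎

## Appendix E. Proofs of the lower bounds

**Proposition 1.** *There are absolute constants $c_1>0$ and $n_0$ such that, for $n\ge n_0$, every admissible path for (4)–(5) of time rank $N\le c_1n$ has $\mathcal E(X)\ge c_1$.*

*Proof.* We may assume $\mathcal E(X)\le0.1$. Set $h=1/\lfloor n/L_0\rfloor$. For large $n$ we have $L_0\le nh\le2L_0$ and $h\le\min(\eta^2,c_0)$. Define
$$J_k=[(k-1)h,(k+1)h]\quad(1\le k<1/h),\qquad \mathcal O(f)=\sum_k\operatorname{osc}_{J_k}(f).$$
The intervals with even $k$ are cells of one partition of mesh at most $2h$, and those with odd $k$ are cells of another. Lemma 3 gives $\mathbb E\,\mathcal O(X)\le C$. By Lemma 2 and Markov's inequality, the event
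$$\Omega'=\Omega\cap\Big\{\int_0^1|w|^2dt\le1\Big\}\cap\{\mathcal O(X)\le C_1\}$$
has probability at least $1/2$ for a suitable constant $C_1$.

Let $V$ be the space in Definition 1. The quadratic form $\mathcal O$ defines an inner product on $V$ modulo its kernel. Choose an orthonormal basis $(f_i)$ and set $\alpha_k=\sum_i\operatorname{osc}_{J_k}(f_i)$. Then $\sum_k\alpha_k\le N$. Cauchy–Schwarz gives $\operatorname{osc}_{J_k}(f)\le\alpha_k\mathcal O(f)$ for every $f\in V$. Summing over coordinates,

$$\operatorname{osc}_{J_k}(X)\le\alpha_k\,\mathcal O(X). \tag{10}$$

Let $A$ be the union of the interiors of those $J_k$ with $\alpha_k\ge1/C_1$. This set is deterministic and is a union of at most $C_1N$ such intervals.

On $\Omega'$, choose $k$ with $|t_\star-kh|\le h/2$. Lemma 6(a) gives $\operatorname{osc}_{J_k}(X)\ge\eta^2L_0-1\ge1$. By (10), $\alpha_k\ge1/C_1$. Since $1/n\le h/2$, the interval $(t_\star-1/n,t_\star)$ lies in $A$. Lemma 6(b), Lemma 4 and Lemma 5(iii) now give

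$$
\frac c2\le\mathbb E\int_A\Gamma(t,X_t)\,dt\le\mathcal E(X)+C\,\frac Nn .
$$

For small $c_1$, this proves the claim. ∎

**Proof of Theorem 2.** Take $n=\max(n_0,\lceil N/c_1\rceil)\le CN$. If the constant in the hypothesis $N\le cd$ is small, then $2n\le d$. Let the set of centres be the product of $\lfloor d/2n\rfloor$ copies of (4), with zeros in the remaining coordinates. These centres have norm at most $\sqrt d$. So the endpoints given by (5) form a pair in $\mathcal G_d$.

Let $X$ be admissible, with finite action and time rank at most $N$. Each block $X^i$ is admissible for (4)–(5) and has time rank at most $N$. The $i$-th block of $b$ depends only on $X^i$. The score of the law of $X^i_t$ is the conditional expectation, given $X_t^i$, of the $i$-th block of $s$. Lemma 2 and Jensen's inequality therefore give
$$\mathcal E(X)\ge\sum_i\mathcal E(X^i)\ge c_1\lfloor d/2n\rfloor\ge cd/N .\qquad∎$$

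**Proof of Theorem 3.** The statement is vacuous unless $d\ge1/c$, so assume that $d$ is large. Use one block with $n=\lfloor d/2\rfloor$, adding a zero coordinate to the centres if $d$ is odd. As above, it suffices to bound the error of the block. We may assume that this error is at most $n$.

Put $h=\varepsilon/\Lambda$ with $\varepsilon=\min(c_0,\eta^2,\eta/7)$. If $\Lambda\le cd$ with $c$ small, then $h\ge L_0/n$. On $\Omega$, take $J=[t_\star-h,t_\star+h]$. Since $d\le3n$, the Lipschitz bound gives
$$\operatorname{osc}_J(X)\le(2h)^3\Lambda^2d\le24\varepsilon^2nh\le\eta^2nh/2 .$$
Lemma 6(a) yields $\int_0^1|w|^2dt\ge\eta^2nh/2$ on $\Omega$. By Lemma 2, $\mathcal E(X)\ge cd/\Lambda$. ∎

**Proof of Corollary 1.** The lower bound is Theorem 2 with $N=2K+4$.

For the upper bound, take a pair in $\mathcal G_d$ and independent $U_0\sim\mu_0$, $U_1\sim\mu_1$ and $Z$. The path
$$X_t=(1-t)(U_0+\sqrt{\tau_0}\,Z)+t\,(U_1+\sqrt{\tau_1}\,Z)$$
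is admissible. It has kinetic energy at most $Cd$ and Fisher information at most $d/\tau_*$ at each time. Hence $\mathcal A^*\le Cd$.

This path is affine in time, so it has a spline realization as in Appendix A. It gives $e_K\le Cd$ for every $K$, which settles the case $h>\tau_*/4$. For $h\le\tau_*/4$, apply Theorem 1(b) with $a=\tau_*/2$ to a minimizing sequence. ∎
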